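# A direct proof of the two-disk synthesis theorem for coherent passive equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent equalizer is a quantum system placed after a quantum communication channel to recover the channel input in the mean-square sense. Ugrinovskii and Xiao gave a formula for a completely passive equalizer that keeps the error spectrum of a completely passive linear channel below a prescribed level. Their theorem assumes a spectral factorization with suitable feedthrough matrices, a stabilizing solution of a Riccati equation, and feasibility of certain linear matrix inequalities. This paper gives a short direct proof of that theorem. Stability and contractiveness are read off a principal submatrix of one inequality. The error bound follows from one completion of squares, which also yields an exact formula for the error spectrum. No $H_\infty$ synthesis theory is used, and the stabilizability and detectability hypotheses of the original statement are not needed.

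**Key words:** Coherent equalization, linear quantum systems, two-disk problem, completion of squares.

## 1 Introduction

In coherent equalization, a field $u$ carrying a message passes through a quantum channel, where it is distorted and mixed with the environment. A second quantum system, the equalizer, processes the received field and emits an estimate $\hat u$. The goal is to keep the power spectrum density $P_e$ of $\hat u-u$ below a given level $\gamma^2$ at all frequencies. The task resembles classical Wiener and $H_\infty$ filtering, but the filter must also be physically realizable. For completely passive systems, this means that its transfer function is stable and paraunitary.

Ugrinovskii and James [2,3] showed that $P_e$ depends only on one block $H_{11}$ of the equalizer, and that a stable, strictly contractive $H_{11}$ can be completed to a realizable system. The design thus involves two norm bounds, one on the error and one on $H_{11}$. In [3], a condition on the channel makes the second bound follow from the first. Ugrinovskii and Xiao [1] dispensed with that condition by treating the two bounds together, as a two-disk problem. Their main result, [1, Theorem 2], constructs an equalizer from a Riccati equation and a set of linear matrix inequalities (LMIs).

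The proof in [1] is the only earlier one that we know. It transfers the problem to a new plant by loop shifting [4], and verifies in three propositions that this plant meets the standing assumptions of $H_\infty$ control. It then solves a second Riccati equation, checks the spectral radius condition, and invokes the parameterization of all $H_\infty$ controllers [5]. An LMI synthesis theorem and a state reduction supply the second norm bound.

The contribution of this paper is a proof that needs none of these steps. It rests on two observations.

1. The proposed filter and the spectral factor of the error model can be run on the same state vector. A single identity between quadratic forms, evaluated at that vector, gives $\gamma^2I-P_e$ exactly.
2. The main LMI of [1] contains the bounded real inequality for the final filter as a principal submatrix.

We retain the factorization, feedthrough, Riccati and LMI hypotheses of [1], the last two in weaker form, and prove its conclusion for the same equalizer. Beyond linear algebra, the only result quoted is Youla's factorization theorem [9]. It serves only to show that the spectral factors named in the statement exist.

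The techniques are classical. Completing squares with a Riccati solution is standard in linear-quadratic and $H_\infty$ control [6,7]. The identity used here is a state-space form of $J$-spectral factorization [8], which was applied to coherent equalizers in [2]. The completion in Lemma 1 is that of [2, Theorem 1], an instance of Darlington synthesis (see [10]); we reprove it. A recent simplification of a different problem, coherent feedback $H_\infty$ control, is given in [11].

Section 2 sets up the problem, and Section 3 treats the LMI. Section 4 states and proves the theorem. Section 5 gives an example that can be checked by hand, and Section 6 concludes.

## 2 Preliminaries

All matrices are complex. We write $\dagger$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\bar{\mathbf R}=\mathbf R\cup\{\pm\infty\}$. For a rational matrix $F$, put $F(s)^H=F(-s^*)^\dagger$. We call $F$ *stable* if it is proper and has no poles in $\operatorname{Re}s\ge0$, and *paraunitary* if $F^HF=FF^H=I$.

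### 2.1 The channel model

The channel is a completely passive linear quantum system with a stable paraunitary transfer function $G$. Its inputs are the $n$-mode signal $u$ and the environment $w$. The equalizer receives the $n_y$-mode output $y=G_{11}u+G_{12}w$, so that
$$G_{11}G_{11}^H+G_{12}G_{12}^H=I.$$
The inputs are uncorrelated zero-mean thermal fields with
$$\langle u(t)u(0)^\dagger\rangle=(I+\Sigma_u^T)\delta(t),\qquad \langle w(t)w(0)^\dagger\rangle=(I+\Sigma_w^T)\delta(t),$$
where $\Sigma_u,\Sigma_w\ge0$.

### 2.2 Coherent equalizers

The equalizer has a transfer function $H=[H_{jk}]_{j,k=1,2}$ and produces $\hat u=H_{11}y+H_{12}z$. Here $z$ is a vacuum field, of intensity $I$, uncorrelated with $u$ and $w$.

**Definition 1** ([1,3]). A square rational matrix $H$ represents a *completely passive physically realizable equalizer* if it is stable and paraunitary.

Such an $H$ has finitely many poles. Hence it lies in $H_\infty$ and is analytic in some half-plane $\operatorname{Re}s>-\tau$, $\tau>0$, as [1,3] also require.

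The error is $\hat u-u=(H_{11}G_{11}-I)u+H_{11}G_{12}w+H_{12}z$. Its power spectrum density on the imaginary axis is therefore
$$
\begin{aligned}
P_e={}&(H_{11}G_{11}-I)(I+\Sigma_u^T)(H_{11}G_{11}-I)^H\\
&+H_{11}G_{12}(I+\Sigma_w^T)G_{12}^HH_{11}^H+H_{12}H_{12}^H .
\end{aligned}
$$
Using $G_{11}G_{11}^H+G_{12}G_{12}^H=I$ and $H_{11}H_{11}^H+H_{12}H_{12}^H=I$, we obtain, as in [2],
$$
P_e=\begin{bmatrix}H_{11}&I\end{bmatrix}\Phi\begin{bmatrix}H_{11}^H\\ I\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\Psi&-G_{11}(I+\Sigma_u^T)\\ -(I+\Sigma_u^T)G_{11}^H&\Sigma_u^T+2I\end{bmatrix},
\tag{1}
$$
where $\Psi=G_{11}\Sigma_u^TG_{11}^H+G_{12}\Sigma_w^TG_{12}^H$.

Given $H_{11}$, the other blocks are defined as follows [1,2]. Take stable square factors $H_{12}$ and $\tilde H_{21}$ such that
$$
H_{12}H_{12}^H=Z_1:=I_n-H_{11}H_{11}^H,\qquad
\tilde H_{21}^H\tilde H_{21}=Z_2:=I_{n_y}-H_{11}^HH_{11},
\tag{2}
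$$
with $\tilde H_{21}^{-1}$ free of poles in $\operatorname{Re}s\ge0$. Take a stable paraunitary $U$ such that $U(\tilde H_{21}^{-1})^HH_{11}^H$ has no poles in $\operatorname{Re}s\ge0$. Then put
$$
H=\begin{bmatrix}I&0\\0&U\end{bmatrix}H_0,\qquad
H_0=\begin{bmatrix}H_{11}&H_{12}\\ \tilde H_{21}&-(\tilde H_{21}^{-1})^HH_{11}^HH_{12}\end{bmatrix}.
\tag{3}
$$

We use the following case of Youla's theorem [9, Theorem 2]. *If a square rational matrix $Z=Z^H$ has no poles on the imaginary axis and is positive definite there, then $Z=L^HL$ for a square rational $L$ such that neither $L$ nor $L^{-1}$ has poles in $\operatorname{Re}s\ge0$.* Applied to $Z^T$, it also gives a factorization $Z=LL^H$ with the same properties. We also use the elementary identity
$$
(I-TT')^{-1}=I+T(I-T'T)^{-1}T'.
\tag{4}
$$

**Lemma 1.** *Let $H_{11}$ be stable, with $\|H_{11}(i\omega)\|<1$ for all $\omega\in\bar{\mathbf R}$. Then $H_{12}$, $\tilde H_{21}$ and $U$ as above exist. For every choice of them, the matrix $H$ in (3) is stable and paraunitary.*

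**Proof.** Both $Z_1$ and $Z_2$ are bounded and positive definite on the imaginary axis. Youla's theorem provides the factors, and they are proper because they are bounded on the axis. The matrix $(\tilde H_{21}^{-1})^HH_{11}^H$ has no poles on the axis. If $s_k$ are its poles in $\operatorname{Re}s>0$, repeated according to their order, then $U=\prod_k\frac{s-s_k}{s+s_k^*}\,I$ is admissible.

For any admissible choice, $H$ has no poles in $\operatorname{Re}s\ge0$. By (2), the $(1,1)$ block of $H_0^HH_0$ is $I$. The $(1,2)$ block is $H_{11}^HH_{12}-H_{11}^HH_{12}=0$. By (2) and (4), the $(2,2)$ block is
$$
H_{12}^H\big(I+H_{11}Z_2^{-1}H_{11}^H\big)H_{12}=H_{12}^HZ_1^{-1}H_{12}=I .
$$
Thus $H^HH=I$. Since $H$ is square, it is paraunitary. It is therefore bounded on the axis, and hence proper. $\square$

### 2.3 The two disks

**Assumption 1.** For some $\lambda\ge0$, there is a factorization $\Phi+\operatorname{diag}(0,\lambda^2I_n)=\Upsilon\Upsilon^H$, where
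$$
\Upsilon(s)=\begin{bmatrix}C_1\\C_2\end{bmatrix}(sI_m-A)^{-1}B+\begin{bmatrix}D_1\\D_2\end{bmatrix}
$$
has $p$ columns, its block rows have heights $n_y$ and $n$, and $A$ is Hurwitz.

By (1), for every $\varpi\in\mathbf C^n$,
$$
\varpi^\dagger\big(P_e(i\omega)+\lambda^2I\big)\varpi=\left|\Upsilon(i\omega)^\dagger\begin{bmatrix}H_{11}(i\omega)^\dagger\varpi\\ \varpi\end{bmatrix}\right|^2 .
\tag{5}
$$
Put $\bar\gamma=(\gamma^2+\lambda^2)^{1/2}$. A stable $H_{11}$ must meet two requirements. It must be strictly contractive, so that Lemma 1 applies. It must also make (5) smaller than $\bar\gamma^2|\varpi|^2$ for $\varpi\neq0$. These are the two disks, and we treat them in turn.

## 3 The LMI condition for contractiveness

In this section $A_K,\tilde B_1,\tilde B_2,F_1,F_2,V,W,J$ are arbitrary matrices of compatible sizes, with $A_K$ of size $m\times m$. They are specified in Section 4. For an $n_y\times n$ matrix $D_Q$, put
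$$
A_{\mathscr C}=A_K+\tilde B_2D_QF_2,\qquad B_{\mathscr C}=\tilde B_1+\tilde B_2D_Q,\qquad C_{\mathscr C}=F_1+D_QF_2,
\tag{6}
$$
$$
\mathscr C(s)=C_{\mathscr C}(sI-A_{\mathscr C})^{-1}B_{\mathscr C}+D_Q,\qquad \bar H_{11}(s)=V\mathscr C(s)W^\dagger-J .
\tag{7}
$$

Write
$$
\mathcal M(Y;\mathbf A,\mathbf B,\mathbf C,\mathbf D)=\begin{bmatrix}\mathbf A^\dagger Y+Y\mathbf A&Y\mathbf B&\mathbf C^\dagger\\ \mathbf B^\dagger Y&-I&\mathbf D^\dagger\\ \mathbf C&\mathbf D&-I\end{bmatrix}.
$$
The main LMI of [1], numbered (44) there, is
$$
\mathcal M(\hat X;\mathbf A,\mathbf B,\mathbf C,\mathbf D)<0 .
\tag{8}
$$
Here $\hat X$ is a Hermitian $2m\times2m$ matrix, and
$$
\begin{bmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{bmatrix}
=\left[\begin{array}{cc|c}A_K&0&\tilde B_1W^\dagger\\0&0&0\\ \hline VF_1&0&-J\end{array}\right]
+\begin{bmatrix}0&\tilde B_2\\ I_m&0\\0&V\end{bmatrix}
\begin{bmatrix}A_Q&0\\C_Q&D_Q\end{bmatrix}
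\begin{bmatrix}0&I_m&0\\F_2&0&W^\dagger\end{bmatrix},
\tag{9}
$$
with slack variables $A_Q$ and $C_Q$.

**Lemma 2.** *Suppose that (8) holds and that the leading $m\times m$ block $X_1$ of $\hat X$ is positive definite. Then $A_{\mathscr C}$ is Hurwitz, and $\|\bar H_{11}(i\omega)\|<1$ for all $\omega\in\bar{\mathbf R}$.*

**Proof.** Multiplying out (9) gives
$$
\mathbf A=\begin{bmatrix}A_{\mathscr C}&\tilde B_2C_Q\\0&A_Q\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B_{\mathscr C}W^\dagger\\0\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}VC_{\mathscr C}&VC_Q\end{bmatrix},\quad
\mathbf D=VD_QW^\dagger-J .
$$
Delete rows and columns $m+1,\dots,2m$ from (8). Because of the zero blocks in $\mathbf A$ and $\mathbf B$, what remains is
$$
\mathcal M\big(X_1;\,A_{\mathscr C},\,B_{\mathscr C}W^\dagger,\,VC_{\mathscr C},\,VD_QW^\dagger-J\big)<0 .
\tag{10}
$$

The rest is the easy half of the bounded real lemma. The leading block of (10) reads $A_{\mathscr C}^\dagger X_1+X_1A_{\mathscr C}<0$, so $A_{\mathscr C}$ is Hurwitz. Given $\varpi\ne0$, let $v=\bar H_{11}(i\omega)\varpi$ and $x=(i\omega I-A_{\mathscr C})^{-1}B_{\mathscr C}W^\dagger\varpi$, with $x=0$ for $\omega=\pm\infty$. The quadratic form (10) at $\operatorname{col}(x,\varpi,v)$ equals
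$$
2\operatorname{Re}\,x^\dagger X_1(A_{\mathscr C}x+B_{\mathscr C}W^\dagger\varpi)+|v|^2-|\varpi|^2 .
$$
The first term vanishes, since either $x=0$ or the vector in parentheses is $i\omega x$. Hence $|v|<|\varpi|$. $\square$

## 4 Synthesis of coherent equalizers

### 4.1 The main theorem and its proof

We first recall the matrices from which the equalizer of [1] is built.

**Assumption 2.** The matrix $E=D_1D_1^\dagger$ is positive definite, and $D_2ND_2^\dagger<\bar\gamma^2I$, where $N=I_p-D_1^\dagger E^{-1}D_1$.

Take a singular value decomposition $D_1=V_{12}\begin{bmatrix}0&\Sigma_{12}\end{bmatrix}W_{12}^\dagger$, and put
$$
S=\bar\gamma^{-1}W_{12}^\dagger ND_2^\dagger,\qquad R_1=I_n-S^\dagger S,\qquad R_2=I_p-SS^\dagger .
$$
Since $N$ is an orthogonal projection, Assumption 2 gives $R_1>0$ and $R_2>0$. Write $R_1^{-1/2}=W_{21}\Sigma_{21}W_{21}^\dagger$, with $W_{21}$ unitary and $\Sigma_{21}>0$ diagonal. Define
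$$
\begin{aligned}
&V=\bar\gamma V_{12}\Sigma_{12}^{-1},\qquad W=W_{21}\Sigma_{21}^{-1},\qquad J=E^{-1}D_1D_2^\dagger,\\
&\tilde B_1=\bar\gamma^{-1}(C_2^\dagger-C_1^\dagger J)W_{21}\Sigma_{21},\qquad \tilde B_2=C_1^\dagger V_{12}\Sigma_{12}^{-1},\\
&\tilde C_1=R_2^{-1/2}W_{12}^\dagger B^\dagger,\qquad \tilde C_2=W_{21}^\dagger R_1^{-1/2}S^\dagger W_{12}^\dagger B^\dagger,\\
&\tilde D_{12}=\begin{bmatrix}0\\ I_{n_y}\end{bmatrix},\qquad \tilde A=A^\dagger+\tilde B_1\tilde C_2 .
\end{aligned}
\tag{11}
$$
Substituting $S^\dagger W_{12}^\dagger=\bar\gamma^{-1}D_2N$ gives the expanded forms of $\tilde C_2$ and $\tilde A$ printed in [1].

The Riccati equation is
$$
\begin{aligned}
&(\tilde A-\tilde B_2\tilde D_{12}^\dagger\tilde C_1)^\dagger X+X(\tilde A-\tilde B_2\tilde D_{12}^\dagger\tilde C_1)\\
&\qquad+X(\tilde B_1\tilde B_1^\dagger-\tilde B_2\tilde B_2^\dagger)X+\tilde C_1^\dagger(I-\tilde D_{12}\tilde D_{12}^\dagger)\tilde C_1=0 .
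\end{aligned}
\tag{12}
$$
For a Hermitian solution $X$, put
$$
F_1=-(\tilde B_2^\dagger X+\tilde D_{12}^\dagger\tilde C_1),\qquad F_2=-(\tilde B_1^\dagger X+\tilde C_2),\qquad A_K=A^\dagger+\tilde B_2F_1 .
\tag{13}
$$
These are the central controller coefficients $C_{K_c,1}$, $C_{K_c,2}$ and $A_{K_c}$ of [1]. The solution is called *stabilizing* when
$$
A_\times:=\tilde A-\tilde B_2\tilde D_{12}^\dagger\tilde C_1+(\tilde B_1\tilde B_1^\dagger-\tilde B_2\tilde B_2^\dagger)X=A^\dagger-\tilde B_1F_2+\tilde B_2F_1
\tag{14}
$$
is Hurwitz.

The next lemma is an identity in three free vectors. It involves no dynamics and no stability.

**Lemma 3.** *Under Assumptions 1 and 2, let $X$ be a Hermitian solution of (12). For any $x\in\mathbf C^m$, $\varpi\in\mathbf C^n$ and $\mu\in\mathbf C^{n_y}$, put*
$$
\begin{aligned}
\xi&=\bar\gamma W^\dagger\varpi,&\qquad v&=\bar\gamma^{-1}V\mu-J\varpi,\\
f&=A^\dagger x+C_1^\dagger v+C_2^\dagger\varpi,&\qquad \zeta&=B^\dagger x+D_1^\dagger v+D_2^\dagger\varpi .
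\end{aligned}
$$
*Then $f=A^\dagger x+\tilde B_1\xi+\tilde B_2\mu$, and*
$$
2\operatorname{Re}\,x^\dagger Xf+|\zeta|^2-\bar\gamma^2|\varpi|^2=|\mu-F_1x|^2-|\xi+F_2x|^2 .
\tag{15}
$$

**Proof.** We have $\bar\gamma\varpi=W_{21}\Sigma_{21}\xi=R_1^{-1/2}W_{21}\xi$. The formula for $f$ follows by substituting $v$ and $\varpi$.

Next, $D_2^\dagger-D_1^\dagger J=ND_2^\dagger$ and $D_1^\dagger V_{12}\Sigma_{12}^{-1}=W_{12}\tilde D_{12}$. Therefore
$$
W_{12}^\dagger\zeta=W_{12}^\dagger B^\dagger x+SR_1^{-1/2}W_{21}\xi+\tilde D_{12}\mu .
$$
From $ND_1^\dagger=0$ we get $S^\dagger\tilde D_{12}=0$. So the last two terms are orthogonal, and $R_2^{-1/2}\tilde D_{12}=\tilde D_{12}$. The middle term is $\bar\gamma S\varpi$, and
$$\bar\gamma^2|\varpi|^2-|\bar\gamma S\varpi|^2=\bar\gamma^2\varpi^\dagger R_1\varpi=|\xi|^2.$$
Expanding the norm thus gives
$$
|\zeta|^2-\bar\gamma^2|\varpi|^2=|B^\dagger x|^2+2\operatorname{Re}\,x^\dagger(\tilde C_2^\dagger\xi+\tilde C_1^\dagger\tilde D_{12}\mu)+|\mu|^2-|\xi|^2 .
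$$
After adding $2\operatorname{Re}\,x^\dagger Xf$ and using (13), the left side of (15) becomes
$$
x^\dagger(AX+XA^\dagger+BB^\dagger)x-2\operatorname{Re}\,x^\dagger(F_1^\dagger\mu+F_2^\dagger\xi)+|\mu|^2-|\xi|^2 .
$$
This equals the right side of (15), provided that
$$
AX+XA^\dagger+BB^\dagger=F_1^\dagger F_1-F_2^\dagger F_2 .
\tag{16}
$$

But (16) is just the Riccati equation. Indeed, with $\tilde A=A^\dagger+\tilde B_1\tilde C_2$, equation (12) reads
$$
AX+XA^\dagger+\tilde C_1^\dagger\tilde C_1-\tilde C_2^\dagger\tilde C_2=F_1^\dagger F_1-F_2^\dagger F_2,
$$
and by (4),
$$
\tilde C_1^\dagger\tilde C_1-\tilde C_2^\dagger\tilde C_2=BW_{12}\big(R_2^{-1}-SR_1^{-1}S^\dagger\big)W_{12}^\dagger B^\dagger=BB^\dagger .\qquad\square
$$

**Theorem 1.** *Let $\gamma>0$, and let Assumptions 1 and 2 hold. Suppose that:*

*(a) equation (12) has a Hermitian solution $X$ for which $A_\times$ has no eigenvalues on the imaginary axis;*

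*(b) with the data (11) and (13), inequality (8) holds for some $A_Q$, $C_Q$, $D_Q$ and Hermitian $\hat X$, where $\|D_Q\|<1$ and the leading $m\times m$ block of $\hat X$ is positive definite.*

*Define $\bar H_{11}$ by (6), (7), and put $H_{11}(s)=\bar H_{11}(s^*)^\dagger$. Then the construction (2), (3) can be carried out, and every resulting $H$ represents a completely passive physically realizable equalizer. Moreover, for all $\omega\in\bar{\mathbf R}$,*
$$
\gamma^2I-P_e(i\omega)=\Gamma(-i\omega)^\dagger\,(I-D_Q^\dagger D_Q)\,\Gamma(-i\omega)>0,
\tag{17}
$$
*where $\Gamma(s)=\bar\gamma\big(I+F_2(sI-A_{\mathscr C})^{-1}B_{\mathscr C}\big)W^\dagger$. In particular, the largest eigenvalue of $P_e(i\omega)$ is less than $\gamma^2$ for all $\omega\in\bar{\mathbf R}$.*

**Proof.** By Lemma 2, $A_{\mathscr C}$ is Hurwitz, so $H_{11}$ is stable. The same lemma shows that $H_{11}(i\omega)=\bar H_{11}(-i\omega)^\dagger$ has norm less than $1$. Lemma 1 now gives the claims about $H$.

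To prove (17), fix $\omega\in\bar{\mathbf R}$ and $\varpi\in\mathbf C^n$, and let $s=-i\omega$. Apply Lemma 3 with
$$
x=(sI-A_{\mathscr C})^{-1}B_{\mathscr C}\xi,\qquad \mu=F_1x+D_Q\eta,\qquad\text{where }\ \eta=\xi+F_2x=\Gamma(s)\varpi .
$$
For $\omega=\pm\infty$, this means $x=0$. By (6) and (7), $\mu=\mathscr C(s)\xi$. Hence $v=\bar H_{11}(s)\varpi=H_{11}(i\omega)^\dagger\varpi$.

For finite $\omega$,
$$
f=A^\dagger x+\tilde B_1\xi+\tilde B_2\mu=A_{\mathscr C}x+B_{\mathscr C}\xi=sx .
$$
Thus $\operatorname{Re}\,x^\dagger Xf=0$. By the definition of $f$, also $x=(sI-A^\dagger)^{-1}(C_1^\dagger v+C_2^\dagger\varpi)$, and so $\zeta=\Upsilon(i\omega)^\dagger\operatorname{col}(v,\varpi)$. Both conclusions also hold for $\omega=\pm\infty$, where $x=0$.

By (5), $|\zeta|^2=\varpi^\dagger(P_e(i\omega)+\lambda^2I)\varpi$. Identity (15) therefore becomes
$$
\varpi^\dagger\big(\gamma^2I-P_e(i\omega)\big)\varpi=|\eta|^2-|D_Q\eta|^2 .
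$$
This is the equality in (17).

Since $\|D_Q\|<1$, the right side is positive unless $\eta=0$. If $\eta=0$, then $\xi=-F_2x$ and $\mu=F_1x$, so $f=A_\times x$ by (14). For finite $\omega$ this gives $sx=A_\times x$, and (a) forces $x=0$. For infinite $\omega$, $x=0$ already. In both cases $\xi=0$, and so $\varpi=0$. $\square$

**Remark 1** (Theorem 1 contains [1, Theorem 2]). That theorem asserts physical realizability and the eigenvalue bound for the same $H$. Its hypotheses are the following.

- It assumes our Assumptions 1 and 2, which are its Assumptions 1 and 2(i),(ii), with a minimal realization of $\Upsilon$.
- It assumes that (12) has a stabilizing solution $X\ge0$. This implies (a).
- It assumes its inequalities (44) and (45) with $\tilde\gamma=1$, which are (8) and $\|D_Q\|<1$. There $\hat X=\begin{bmatrix}X_1&X_2\\X_2^\dagger&I\end{bmatrix}$ is built from a solution $(X_1,Y_1)$ of its inequalities (38)–(41), which include $X_1>0$. This implies (b).
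- It assumes a stabilizability condition, its Assumption 2(iii), and a detectability condition. Neither is used above.

### 4.2 Consequences for the synthesis algorithm

The proof uses (8) only through its submatrix (10). Conversely, (10) implies (8) with $\hat X=\operatorname{diag}(X_1,I)$, $A_Q=-I$ and $C_Q=0$, because the deleted rows and columns then decouple, with diagonal block $-2I$. Hypothesis (b) is therefore equivalent to the existence of $X_1>0$ and $D_Q$ satisfying (10) and $\|D_Q\|<1$.

For a fixed $X_1$, these are LMIs in $D_Q$ alone, so the slack variables can be dropped. They are not jointly linear in $X_1$ and $D_Q$. The inequalities (38)–(41) of [1] remain useful for finding a candidate $X_1$.

## 5 Illustrative example

The numbers below are chosen to allow exact arithmetic, and $\gamma$ is not optimized. Consider a two-port cavity with $\Sigma_u=\Sigma_w=1$ and
$$
G(s)=\frac1{s+1}\begin{bmatrix}s+\frac45&\frac35\\[2pt] \frac35&s-\frac45\end{bmatrix}.
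$$
Assumption 1 holds with $\lambda=1$ and $\Upsilon=\begin{bmatrix}G_{11}&G_{12}\\-2&0\end{bmatrix}$. A realization is
$$
A=-1,\quad B=\begin{bmatrix}-\tfrac15&\tfrac35\end{bmatrix},\quad C_1=1,\quad C_2=0,\quad D_1=\begin{bmatrix}1&0\end{bmatrix},\quad D_2=\begin{bmatrix}-2&0\end{bmatrix}.
$$

Take $\gamma^2=\frac54$. Then Assumption 2 holds, and $S=0$, $V=\frac32$, $W=1$, $J=-2$, $\tilde B_1=\frac43$, $\tilde B_2=1$. Equation (12) is $\frac79X^2-\frac85X+\frac9{25}=0$. Its root $X=\frac9{35}$ gives $A_\times=-\frac35$, $F_1=-\frac2{35}$ and $F_2=-\frac{12}{35}$.

The choice $D_Q=0$ gives $H_{11}(\infty)=2$, which is not contractive. For $D_Q=-\frac56$ and $X_1=\frac{24}{35}$, the matrix in (10) is
$$
\begin{bmatrix}-\frac{1296}{1225}&\frac{12}{35}&\frac{12}{35}\\[2pt] \frac{12}{35}&-1&\frac34\\[2pt] \frac{12}{35}&\frac34&-1\end{bmatrix}.
$$
Its lower $2\times2$ block is negative definite, with Schur complement $-\frac{144}{1225}$. So Theorem 1 applies, and one resulting equalizer is
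$$
H(s)=\frac1{140s+108}\begin{bmatrix}105(s+1)&35\sqrt7\,s+3\sqrt{71}\\ 35\sqrt7\,s-3\sqrt{71}&105(1-s)\end{bmatrix}.
$$
Formula (17) gives
$$
P_e(i\omega)=\frac54-\frac{11}{16}\cdot\frac{\omega^2+(3/5)^2}{\omega^2+(27/35)^2}.
$$
This agrees with the expression $|H_{11}|^2-4\operatorname{Re}(H_{11}G_{11})+3$ obtained directly from (1).

## 6 Conclusions

The synthesis theorem of [1] follows from a principal submatrix of its LMI, one completion of squares, and the standard paraunitary completion. Under Assumptions 1 and 2 and the Riccati and LMI hypotheses of Theorem 1, the argument also gives the gap between $\gamma^2I$ and the error spectrum exactly. As in [1], the conditions are sufficient ones, and they concern completely passive channels and equalizers.
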